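\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Convex--Concave Games from Bandit Feedback\\
Using Entropy Bonuses and Correlated Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give self-play algorithms for games with convex action sets in which the
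players see only noisy values of their payoffs. In the two-player zero-sum case,
the payoff may be any bounded convex--concave function of two $d$-dimensional
actions. No smoothness, curvature or parametric form is assumed. With high
probability, the mixed strategies used in \emph{every} round $t\le T$ have
duality gap $\widetilde O(d^3/\sqrt t)$. The cumulative gap is therefore
$\widetilde O(d^3\sqrt T)$, which is optimal in $T$ up to logarithms. To our
knowledge, the best previously available bound for this class was of order
$T^{2/3}$. We treat two settings. In the correlated setting, the players share
one fair coin per round and observe nothing about each other; here the result
extends to all $N$-player socially concave games. In the independent setting,
two players randomize privately and observe each other's actions. Mixing is
essential even though these games have pure approximate equilibria: the
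cumulative gap of the realized actions is $\Omega(T^{2/3})$ already for $d=1$.

The method resembles the scheme of Xie, Chen, Wang and Yang for linear Markov
games. Each player receives its own exploration bonus, a coarse correlated
equilibrium of the resulting game is marginalized, and data are collected with
correlated actions. Our bonus is the entropy of a Gaussian strategy. It keeps
each new equilibrium so close to the last that the search for it can be hidden
inside the marginals already being played.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many competitive problems have continuous decisions and convex structure.
Examples include robust optimization, Lagrangian formulations of constrained
problems, quantity competition and contests. Often the payoff function is
unknown, and all that can be observed is a noisy outcome of the actions taken.
A learner then has to find an equilibrium while using strategies that are
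themselves hard to exploit. The standard measure of this cost is the sum, over
$T$ rounds, of the duality gaps of the strategies used
\citep{baijin2020,xie2020}.

Two special cases are well understood. With a single player, the problem is
stochastic bandit convex optimization, where convexity alone gives regret
$\mathrm{poly}(d)\sqrt T$ in dimension $d$ \citep{agarwal2013}. With two players
and a payoff that is linear in finitely many known features, \citet{xie2020}
obtain cumulative gap $\widetilde O(\sqrt T)$, even in Markov games. For matrix
games the rate $t^{-1/2}$ is now known to hold in every round
\citep{hait2026,zhang2026}.

Neither line of work covers a general convex--concave payoff. A linear
approximation needs a number of features exponential in $d$. Two adversarial
bandit algorithms playing each other produce a good \emph{average} strategy, but
their individual strategies can remain exploitable. Running them for a while and
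then committing to the average gives only $T^{2/3}$. This leaves a basic
question: is convexity alone enough for cumulative duality gap
$\mathrm{poly}(d)\sqrt T$?

We show that it is. Our algorithm has gap $\widetilde O(d^3/\sqrt t)$ in every
round, for every bounded convex--concave payoff on arbitrary convex bodies. For
socially concave games with $N$ players \citep{evendar2009}, which need not be
zero-sum, the bound is $\widetilde O(N^{5/2}d^3/\sqrt t)$.

Our method resembles that of \citet{xie2020}, whose performance measure we adopt. They give each player an
optimistic payoff of its own and solve the resulting game only for a coarse
correlated equilibrium (CCE). They then collect data with a correlated
distribution, while the duality gap depends only on its marginals. Our
method for convex payoffs takes three steps.

\begin{enumerate}
\item \textbf{Bonuses on Distributions.} Pointwise confidence bounds are too
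expensive for convex functions, since even a single rectified linear unit has
exponential eluder dimension \citep{li2022}. We let players choose Gaussian
distributions and pay each a bonus proportional to its entropy. Gradient ascent
finds a CCE of this bonus game within a small trust region, and the means of its
marginals give the next strategies.

\item \textbf{Hiding the Search by Correlation.} The gradient iterates may be
highly exploitable. However, up to a negligible tail, each is a component of
weight $1/2$ in the player's current Gaussian. On heads, all players use their
iterates. On tails, they use the complementary components. The joint
distribution tests the iterates against each other, while every marginal stays
essentially fixed.

\item \textbf{Localization without Curvature.} The previous step works only for
a small trust region, so we must show that the next equilibrium lies inside it
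and that no distant deviation is profitable. The payoffs may have no curvature,
and entropy does not depend on the mean. We show that two good Gaussians with
different means can be merged into a wider and strictly better one. This rules
out flat directions and proves both claims.
\end{enumerate}

\subsection{Related Work}

The cumulative duality gap was studied for Markov games by \citet{baijin2020}
and \citet{xie2020}. \citet{saha2022} brought the CCE scheme to dueling bandits.
The results closest to ours concern finite matrix games with observed actions.
\citet{hait2026} obtain gap $\widetilde O(t^{-1/2})$ in every round by solving a
sequence of estimated games with log-barrier regularization, and
\citet{zhang2026} attains the optimal dependence on the number of actions. We
share with these works the plan of using data from a safe strategy to compute a
safer one. Their bounds are polynomial in the number of actions and so do not
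survive discretization of a convex body. \citet{fiegel2026a,fiegel2026b} study
matrix games in which players share neither randomness nor observations. They
obtain the rate $t^{-1/4}$, together with lower bounds in their model. Both of
our settings give the players more than that model does.

For continuous actions, \citet{maiti2026} prove a last-iterate rate of
$\widetilde O(T^{-1/4})$ for uncoupled learning with bilinear payoffs.
\citet{dong2025} obtain the exponent $1/4$ in smooth monotone games.
\citet{bravo2018} and \citet{ba2025} give rates under smoothness and strong
monotonicity. These works use various convergence criteria and allow less
coordination than we do. \citet{evendar2009} introduced socially concave games
and proved that the average of no-regret play approaches Nash equilibrium. Our
marginalization step is their argument.

In adversarial bandit convex optimization, regret
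$\mathrm{poly}(d)\sqrt T$ is achieved by \citet{bubeck2021},
\citet{lattimore2020} and \citet{fokkema2024}. Gaussian exploration with an
adaptive covariance is central to \citet{lattimore2023} and \citet{fokkema2024}.
Log-determinant exploration appears in \citet{foster2020}. Concavity of a
smoothed payoff plus entropy in location and scale is familiar from variational
inference \citep{challis2013}. Extracting one density as a mixture component of
another is the splitting device of \citet{nummelin1978}. Our proof does not call
on any bandit convex optimization algorithm.

\section{Background and Preliminaries}\label{sec:setup}

\subsection{Notation}

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The Euclidean
norm is $|\cdot|$, its unit ball in $\R^d$ is $\B$, and $\|\cdot\|_F$ is the
Frobenius norm. For a symmetric matrix $E$, let $E_+$ be its positive part. If
$\|E\|_F\le1/2$, then
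\begin{equation}\label{eq:logdet}
-2\sqrt d\,\|E\|_F\le\log\det(I+E)\le\sqrt d\,\|E\|_F .
\end{equation}
The letter $Z$ always denotes a standard Gaussian vector in $\R^d$. A
distribution over strategy profiles is an \emph{$\epsilon$-CCE} if no player
gains more than $\epsilon$ in expectation by switching to a fixed strategy.

\subsection{Convex--Concave and Socially Concave Games}

There are $N$ players. Player $i$ chooses an action in a convex body
$\X_i\subset\R^d$ and maximizes a Borel payoff $f_i:\X\to[0,1]$, where
$\X=\prod_i\X_i$. Unequal dimensions can be padded with dummy coordinates. By
John's theorem, after an affine change of coordinates we may assume
$\B\subseteq\X_i\subseteq d\B$.

\begin{assumption}[Social Concavity]\label{assu:social}
Each $f_i$ is concave in $x_i$ and convex in $x_{-i}$, and $\sum_if_i$ is
concave on $\X$.
\end{assumption}

A \emph{convex--concave game} is the case $N=2$, $f_1=1-f$, $f_2=f$, where $f$ is
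convex in its first argument and concave in its second. After rescaling payoffs,
Assumption~\ref{assu:social} also covers networks of pairwise convex--concave
games, Cournot competition with linear demand and convex costs, and contests
with payoffs $x_i/\sum_jx_j-c_i(x_i)$ for positive efforts and convex $c_i$.

For $y\in\R^d$, let $\Pi_i(y)=y$ if $y\in\X_i$ and $\Pi_i(y)=0$ otherwise. We
extend the payoffs to all of $(\R^d)^N$ by applying these maps first. The
\emph{leak} of a random vector $Y$ used by player $i$, or of its distribution,
is $\PP(Y\notin\X_i)$. For distributions $\mu=(\mu_1,\dots,\mu_N)$, we write
$f_i(\mu)$ for the expected payoff under their product.

\section{Main Results for the Correlated Setting}\label{sec:correlated}

\subsection{Setup and Performance Metrics}

In round $t$, all players see a fresh fair coin. Each then chooses
$x_i^t\in\X_i$ and observes a reward $R_i^t\in[0,1]$. Conditionally on the past
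and on all randomness used to choose the actions, $R_i^t$ has mean $f_i(x^t)$.
A player knows $N$, $d$, the horizon $T$ and its own action set. It does not see
the actions or rewards of the others.

Let $\mu_i^t$ be the distribution of $x_i^t$ given everything that happened
before round $t$, including all earlier private randomness. As in
\citet{xie2020}, we evaluate these marginals, using
\[
\Gap(\mu):=\sum_{i=1}^N\Big[\sup_{x\in\X_i}f_i(x,\mu_{-i})-f_i(\mu)\Big].
\]
In a convex--concave game this is the duality gap
$\sup_yf(\mu_1,y)-\inf_xf(x,\mu_2)$. It measures exploitability by an opponent
who knows the game and the whole past, but not the current coin.
Section~\ref{sec:independent} removes the shared coin.

\subsection{Algorithm}

Let $p\in(0,1)$ be the allowed failure probability. We use the following
parameters, whose constants are not optimized:
\begin{gather*}
\tau=2^{-100}\Big(\frac{p}{NdT}\Big)^4,\qquad L=5\log\frac1\tau,\qquad
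a=\frac1{8\sqrt L},\qquad b=\frac{a^2}{2^{16}L\sqrt d},\qquad
\kappa=2^{-14}b^2,\\
\alpha=\frac{\kappa}{2N\sqrt d\,b},\qquad
\eta_k=(1-\alpha)^{k-1}\frac N\kappa,\qquad
n_k=\Big\lceil\frac{(36N)^2dL}{(\kappa\eta_{k+1})^2}\Big\rceil .
\end{gather*}
Thus $b=2^{-22}/(L^2\sqrt d)$, $\kappa=2^{-58}/(dL^4)$ and
$\alpha=2^{-37}/(NdL^2)$.

\paragraph{The bonus game:}
A \emph{Gaussian strategy} $\theta_i=(m,A)$ is the law of $m+AZ$, with $A$
invertible. For $\eta>0$ define
\begin{align*}
\Phi_i(y)&:=\tau^{-3}\operatorname{dist}\big(y,(1-\tau)\X_i\big),\\
\beta_{i,\eta}(\theta_i)&:=\eta\log|\det A|-\E\,\Phi_i(m+AZ),\\
W_{i,\eta}(\theta)&:=f_i(\theta)+\beta_{i,\eta}(\theta_i).
\end{align*}
The bonus $\beta_{i,\eta}$ is known to player $i$. Its first term rewards
exploration. Its second term keeps the leak small: the convex function $\Phi_i$
is at least $\tau^{-2}$ outside $\X_i$, because
$(1-\tau)\X_i+\tau\B\subseteq\X_i$. The bonus has a maximizer, since the penalty
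grows linearly in $(m,A)$ and the entropy only logarithmically.

\paragraph{Local coordinates:}
During epoch $k$, player $i$ holds a fixed Gaussian $\theta_i^k=(m,A)$, called
its \emph{anchor}. We identify $w=(u,S)$, where $S$ is symmetric and
$I+S\succ0$, with the law of
\[
m+A\big(u+(I+S)Z\big).
\]
Every Gaussian strategy has exactly one such representation, and the anchor is
$w=0$. The bonus is concave in $w$. The trust region is the unit ball of a
weighted Euclidean norm:
\[
\|w\|^2:=\frac{|u|^2}{a^2}+\frac{\|S\|_F^2}{b^2},\qquad
\W:=\{w:\|w\|\le1\}.
\]
Let $\varphi_w$ be the density of $u+(I+S)Z$. Let $q_w$ be the density
proportional to $\max\{\varphi_0-\varphi_w/2,\,0\}$. With $M=I+S$, the
derivative of $\log\varphi_w$ in $w$, evaluated at the point $u+Mz$, is the
linear functional
\[
\score(w,z)[\Delta]:=z^\top M^{-1}\Delta_u+z^\top M^{-1}\Delta_Sz
-\tr(M^{-1}\Delta_S),\qquad\Delta=(\Delta_u,\Delta_S).
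\]
Every player runs Algorithm~\ref{alg:main} and stops after $T$ rounds.

\begin{algorithm}[ht]
\caption{Correlated Gaussian Self-Play (player $i$)}\label{alg:main}
\begin{algorithmic}[1]
\State Let the anchor $(m,A)$ be a maximizer of $\beta_{i,\eta_1}$.
\For{epoch $k=1,2,\dots$}
  \State $w^0\gets0$, \ $\ell^0\gets0$, \ $\gamma\gets(dn_k)^{-1/2}$.
  \For{$s=1,\dots,n_k$}
    \State $w^s=(u^s,S^s)\gets\arg\max_{w\in\W}\big\{\ell^{s-1}[w]
      +\beta_{i,\eta_{k+1}}(w)-\|w-w^{s-1}\|^2/(2\gamma)\big\}$.
    \If{the coin shows heads} \Comment{probe the iterate}
      \State Draw $Z$, play $\Pi_i\big(m+A(u^s+(I+S^s)Z)\big)$ and observe $R_i$.
      \State $\ell^s\gets2R_i\,\one\{\|Z\|_\infty\le\sqrt{2L}\}\,\score(w^s,Z)$.
    \Else \Comment{restore the marginal}
      \State Draw $Y\sim q_{w^s}$, play $\Pi_i(m+AY)$ and set $\ell^s\gets0$.
    \EndIf
  \EndFor
  \State $(\bar u,\bar S)\gets\frac1{n_k}\sum_{s=1}^{n_k}w^s$.
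    \Comment{marginalize the CCE}
  \State $(m,A)\gets\big(m+A\bar u,\ A(I+\bar S)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Considerations}

It would not suffice to play the iterates directly. In the bilinear game $xy$
on $[-1,1]^2$, the width of the anchor does not shrink with $\eta_k$, so neither
does the trust region. An iterate can then have a gap far above $\eta_k$. On the
other hand, a player who probes alone learns only its payoff against the other
anchors. That is enough to compute a best response but not an equilibrium. The
shared coin makes all players probe in the same rounds.

The radii $a$ and $b$ play different roles. The radius $a$ is small enough that
an iterate can be hidden in the anchor. The radius $b$ is so much smaller that
changing the shape within $\W$ alters the entropy by less than the amount gained
by merging two Gaussians whose means are $a/8$ apart.

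\subsection{Theoretical Guarantees}

\begin{thm}[Correlated Play]\label{thm:main}
Suppose that Assumption~\ref{assu:social} holds and all players run
Algorithm~\ref{alg:main}. Let $\iota:=\log(2NdT/p)$. With probability at least
$1-p$,
\[
\Gap(\mu^t)\lesssim\frac{N^{5/2}d^3\iota^{11/2}}{\sqrt t}
\qquad\text{for all }t\le T.
\]
In particular,
$\sum_{t\le T}\Gap(\mu^t)\lesssim N^{5/2}d^3\iota^{11/2}\sqrt T$.
\end{thm}

We prove the theorem in Section~\ref{sec:proof}, after the following remarks.

\paragraph{Optimality of the bound:}
A stochastic linear bandit is a convex--concave game in which one player has no
influence. Its regret is $\Omega(d\sqrt T)$ in the worst case for large $T$
\citep{dani2008}. The exponent of $T$ is therefore optimal, while a factor $d^2$
separates the two bounds. The guarantee also cannot be transferred from mixed
strategies to realized actions, as we show in Appendix~\ref{app:pure}.

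\begin{prop}[Mixing Is Necessary]\label{prop:pure}
For every $T$ and every algorithm, even one that controls both players, there is
a convex--concave game on $[-1,1]^2$ in which the realized actions satisfy
$\E\sum_{t\le T}\Gap(x^t)\ge T^{2/3}/16$.
\end{prop}

\paragraph{Computational complexity:}
Each player stores $O(d^2)$ numbers. In each round it maximizes a known strongly
concave function over a Euclidean ball of dimension $O(d^2)$. Rejection sampling
from $\varphi_0$ produces a draw from $q_w$ in at most two trials on average. Our
analysis assumes that the convex programs are solved exactly; we do not study
numerical precision.

\paragraph{Sample complexity:}
By Assumption~\ref{assu:social} and Jensen's inequality, replacing each $\mu_i$
by its mean does not increase the gap. Hence
$\widetilde O(N^5d^6/\epsilon^2)$ rounds suffice to output a pure
$\epsilon$-Nash equilibrium.

\section{Main Results for the Independent Setting}\label{sec:independent}

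\subsection{Setup and Performance Metrics}

We now consider a convex--concave game with the observed-action feedback of
\citet{hait2026} and \citet{zhang2026}. There is no shared coin, so the two
actions are independent given the past. After each round both players see both
actions and a common reward $R\in[0,1]$ with conditional mean $f(x^t)$. We put
$R_1=1-R$ and $R_2=R$. Both action sets are known to both players. The
distribution of play is now exactly $\mu_1^t\times\mu_2^t$, and we again measure
$\Gap(\mu^t)$.

\subsection{Algorithm}

Player $i$ follows Algorithm~\ref{alg:main} with a private fair coin
$c_i\in\{0,1\}$, where $1$ means heads. Epoch $k$ has length $4n_k$ and step size
$\gamma=(16dn_k)^{-1/2}$. In every round the gradient estimate is
\begin{equation}\label{eq:rb}
\ell_i^s:=4R_i\;\E\Big[c_1c_2\,\one\{\|Z_i\|_\infty\le\sqrt{2L}\}\,
\score(w_i^s,Z_i)\;\Big|\;x_1,x_2\Big].
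\end{equation}
The expectation is over the sampling in the current round, given the anchors and
iterates, so it does not involve $f$. It amounts to weighting the sample by the
posterior probability that both players probed. All updates are deterministic
functions of public observations. Each player can therefore track the other's
iterates and evaluate \eqref{eq:rb}.

\subsection{Duality Gap Guarantees}

\begin{thm}[Independent Play]\label{thm:independent}
In any convex--concave game with values in $[0,1]$, the above algorithm
satisfies, with probability at least $1-p$,
\[
\sup_{y\in\X_2}f(\mu_1^t,y)-\inf_{x\in\X_1}f(x,\mu_2^t)
\lesssim\frac{d^3\log^{11/2}(4dT/p)}{\sqrt t}\qquad\text{for all }t\le T.
\]
\end{thm}

The proof is in Appendix~\ref{app:independent}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof uses two technical lemmas from Appendix~\ref{app:tech} and has five
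steps.
\begin{enumerate}[label=\roman*.]
\item \textbf{Hiding the probes:} the marginal of each action is almost exactly
the anchor (Section~\ref{sec:hide}).
\item \textbf{A CCE of the bonus game:} the iterates form a CCE on the trust
region, and their average is an equilibrium there (Section~\ref{sec:cce}).
\item \textbf{Localization:} approximate best responses are close to each other
(Section~\ref{sec:local}).
\item \textbf{From local to global equilibrium:} every anchor is an approximate
equilibrium against distant deviations too (Section~\ref{sec:global}).
\item \textbf{The final bound:} we express the bonus level in terms of the
elapsed time (Section~\ref{sec:final}).
\end{enumerate}

We first record two numerical facts. With $Q=NdT/p$, we have
$L\le347+20\log Q\le2^{10}\sqrt Q$ and $Nd^2\le Q^2$. Therefore
\begin{equation}\label{eq:eta1}
1+2d\eta_1\le2^{60}Nd^2L^4\le1/\tau .
\end{equation}
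If epoch $k$ is completed, then $n_k\le T$, so
$\kappa\eta_{k+1}\ge36N/\sqrt T$. By the choice of $\tau$,
\begin{equation}\label{eq:small}
\kappa\eta_{k+1}\ge\max\big\{56N\sqrt\tau,\ 36N^2T\tau\big\}.
\end{equation}

\subsection{Hiding the Probes}\label{sec:hide}

\begin{lem}[Splitting]\label{lem:split}
For every $w\in\W$, the density $(\varphi_w+q_w)/2$ is within total variation
distance $\tau/2$ of $\varphi_0$. If the anchor has leak at most $\tau$, then
every $w\in\W$ has leak at most $3\tau$.
\end{lem}

\begin{proof}
For $Y=u+(I+S)Z$,
\[
\log\frac{\varphi_w(Y)}{\varphi_0(Y)}=\frac{|u|^2}2+\langle(I+S)u,Z\rangle
+\frac12Z^\top(2S+S^2)Z-\log\det(I+S).
\]
Consider the $d$ coordinates of $Z$ in an eigenbasis of $S$, and its coordinate
along $(I+S)u$. With probability at least $1-2(d+1)e^{-L}\ge1-\tau$, all of them
are at most $\sqrt{2L}$ in absolute value. The display is then at most
\[
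\frac{a^2}2+2a\sqrt{2L}+3\sqrt d\,bL+2\sqrt d\,b<\log2 .
\]
So the set $\{\varphi_w>2\varphi_0\}$ has $\varphi_w$-mass at most $\tau$. This
gives the bound $2\tau+\tau$ on the leak. It also gives
$e:=\int\max\{\varphi_w/2-\varphi_0,0\}\le\tau/2$. The normalizing constant of
$q_w$ is $1/2+e$, and hence
\[
\tfrac12(\varphi_w+q_w)=\max\{\varphi_0,\varphi_w/2\}-e\,q_w .
\]
This density is within $2e$ of $\varphi_0$ in $L^1$, and so within $e$ in total
variation.
\end{proof}

\subsection{A CCE of the Bonus Game}\label{sec:cce}

In the local coordinates of epoch $k$, define the total gain from unilateral
deviations
\[
\Psi_\eta(w,w'):=\sum_{i=1}^N\big[W_{i,\eta}(w_i',w_{-i})-W_{i,\eta}(w)\big].
\]
Write $w^s=(w_1^s,\dots,w_N^s)$ for the profile of iterates and $\bar w$ for its
average over the epoch.

\begin{lem}[Local Equilibrium]\label{lem:cce}
There is an event $\mathfrak E$ of probability at least $1-p$ on which the
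following holds. If epoch $k$ is completed and its anchors have leak at most
$\tau$, then
\[
\Psi_{\eta_{k+1}}(\bar w,w)\le\kappa\eta_{k+1}\qquad\text{for all }w\in\W^N.
\]
\end{lem}

\begin{proof}
Put $\eta=\eta_{k+1}$ and $n=n_k$. Fix a player $i$ and write
$\beta=\beta_{i,\eta}$. By Lemma~\ref{lem:score}, each $\ell_i^s$ has dual norm
at most $\sqrt d$. The objective defining $w_i^s$ is strongly concave, so for
$v\in\W$,
\[
\ell_i^{s-1}[v-w_i^s]+\beta(v)-\beta(w_i^s)\le
\frac{\|v-w_i^{s-1}\|^2-\|v-w_i^s\|^2-\|w_i^s-w_i^{s-1}\|^2}{2\gamma}.
\]
Add the inequality
$\ell_i^{s-1}[w_i^s-w_i^{s-1}]\le\gamma d/2+\|w_i^s-w_i^{s-1}\|^2/(2\gamma)$ and
sum over $s$. Since $\ell_i^0=0$ and $\ell_i^n[v-w_i^n]\le2\sqrt d$, we get
\begin{equation}\label{eq:ogd}
\sum_{s=1}^n\big(\ell_i^s[v-w_i^s]+\beta(v)-\beta(w_i^s)\big)\le3\sqrt{dn}.
\end{equation}

Let $\bar\ell_i^s$ be the conditional mean of $\ell_i^s$ given the past, and let
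$\xi^s=\bar\ell_i^s-\ell_i^s$. We use the following inequality of
\citet[Theorem 3.5]{pinelis1994}: a sum of $n$ martingale differences in a
Hilbert space, each of norm at most $c$, has norm at least $r$ with probability
at most $2\exp(-r^2/(2nc^2))$. Apply it with $c=2\sqrt d$ to $\sum_s\xi^s$ and to
$\sum_s\xi^s[w_i^s]$. With probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:mart}
\sum_{s=1}^n\xi^s[v-w_i^s]\le4\sqrt{2dnL}\qquad\text{for all }v\in\W.
\end{equation}
This step does not use the condition on leaks. Let $\mathfrak E$ be the event
that \eqref{eq:mart} holds for all players and all completed epochs. It fails
with probability at most $4NTe^{-L}\le p$.

Suppose now that the anchors have leak at most $\tau$. Lemmas~\ref{lem:split}
and~\ref{lem:score}, together with \eqref{eq:ogd}, \eqref{eq:mart} and
\eqref{eq:small}, give
\[
\frac1n\sum_{s=1}^n\big[W_{i,\eta}(v,w_{-i}^s)-W_{i,\eta}(w^s)\big]
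\le9\sqrt{\frac{dL}n}+14\sqrt\tau\le\frac{\kappa\eta}{2N}.
\]
That is, the uniform distribution on $w^1,\dots,w^n$ is a
$\kappa\eta/(2N)$-CCE of the bonus game on $\W^N$. Summing over the players
gives $\frac1n\sum_s\Psi_\eta(w^s,w)\le\kappa\eta/2$. By
Lemma~\ref{lem:leak}(ii) and \eqref{eq:small}, passing to the average costs at
most $6N^2(n+1)\tau\le\kappa\eta/2$.
\end{proof}

\subsection{Localization of Best Responses}\label{sec:local}

The next lemma takes the place of a strong concavity assumption.

\begin{lem}[No Flat Directions]\label{lem:local}
Fix a player $i$ whose anchor has leak at most $\tau$, and fix any strategies
for the others. Let $h(w)$ be the resulting payoff $W_{i,\eta}$ of the strategy
$w$, where $\kappa\eta\ge36\tau$, and let $h^*=\max_{\W}h$. Suppose that
$w_0,w_1\in\W$ satisfy $\|w_0\|\le1/2$ and
$h(w_0),h(w_1)\ge h^*-5\kappa\eta$. Then $\|w_1-w_0\|<1/4$.
\end{lem}

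\begin{proof}
Let $(m,A)$ be the anchor. Let $g(y)$ be the expected payoff of the action
$m+Ay$, minus $\Phi_i(m+Ay)$. Dropping the constant $\eta\log|\det A|$, we have
\[
h(u,S)=\E\,g\big(u+(I+S)Z\big)+\eta\log\det(I+S).
\]
Write $w_j=(u_j,S_j)$. It suffices to show that $\|S_1-S_0\|_F\le b/8$ and
$|u_1-u_0|<a/8$. By Lemma~\ref{lem:split}, both $w_j$ have leak at most $3\tau$.

\emph{The shapes are close.} On $\W$ we have $I+S\preceq2I$, so
$\log\det(I+S)$ is $\frac14$-strongly concave in the Frobenius norm.
Lemma~\ref{lem:leak}(i) then gives
\[
h^*\ge h\Big(\frac{w_0+w_1}2\Big)\ge
h^*-5\kappa\eta-6\tau+\frac\eta{32}\|S_1-S_0\|_F^2 .
\]
Hence $\|S_1-S_0\|_F^2\le192\kappa\le b^2/64$.

\emph{The means are close.} Put $\bar u=(u_0+u_1)/2$ and $v=(u_1-u_0)/2$, so
that $|v|\le a$. Suppose for contradiction that $|v|\ge a/16$. We construct a
Gaussian whose value exceeds $h^*$.

Let $C_j=(I+S_j)^2$ and $C=C_0-(C_0-C_1)_+$. Then $C\preceq C_0$ and
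$C\preceq C_1$. Also $\|C_j-I\|_F\le3b$, so $\|C-I\|_F\le9b$. Define
\[
G(s):=\E\,g\big(\bar u+sv+C^{1/2}Z\big),\qquad
g_{\min}:=\min_{j\in\{0,1\}}\E\,g\big(u_j+C_j^{1/2}Z\big).
\]
Let $Z'$ be an independent copy of $Z$. For $|s|\le1$, the vector
$\bar u+sv+C^{1/2}Z$ is a fixed convex combination of the four vectors
\[
u_j+C^{1/2}Z\pm(C_j-C)^{1/2}Z',\qquad j\in\{0,1\},
\]
whose laws are $\Nor(u_j,C_j)$. The corresponding strategy thus has leak at most
$12\tau$, and Lemma~\ref{lem:leak}(i) gives
\begin{equation}\label{eq:near}
G(s)\ge g_{\min}-12\tau\qquad\text{for }|s|\le1 .
\end{equation}
A Gaussian with leak below $1/2$ has its mean in $\X_i$, by a separating
hyperplane. So $m+Au_j\in d\B$ for both $j$, and $|Av|\le d$. Payoffs lie in
$[0,1]$ and $\Phi_i$ is $\tau^{-3}$-Lipschitz. It follows that
\begin{equation}\label{eq:far}
G(s)\ge G(0)-1-\tau^{-3}d\,|s|\qquad\text{for all }s .
\end{equation}

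Now draw $s\sim\Nor(0,1/(2L))$ independently of $Z$. Then
$\bar u+sv+C^{1/2}Z$ is Gaussian, with local coordinates
$w^\circ=(\bar u,S^\circ)$ given by
\[
(I+S^\circ)^2=C+\frac{vv^\top}{2L}.
\]
We have $\PP(|s|>1)\le2e^{-L}$ and $\E[|s|\one\{|s|>1\}]\le e^{-L}$. Moreover
$(2+\tau^{-3}d)e^{-L}\le\tau$. Therefore $w^\circ$ has leak at most $13\tau$,
and \eqref{eq:near} and \eqref{eq:far} give $\E\,G(s)\ge g_{\min}-13\tau$.

This Gaussian has more entropy than either $w_j$. By \eqref{eq:logdet} and
$C\preceq2I$,
\[
\log\det(I+S^\circ)=\frac12\log\det C
+\frac12\log\Big(1+\frac{v^\top C^{-1}v}{2L}\Big)
\ge-9\sqrt d\,b+\frac{|v|^2}{16L}\ge7\sqrt d\,b,
\]
where the last step uses $|v|^2/(16L)\ge a^2/(2^{12}L)=16\sqrt d\,b$. Again by
\eqref{eq:logdet}, $g_{\min}\ge h^*-5\kappa\eta-\eta\sqrt d\,b$. Since
$6\kappa\le b$, we conclude that
\[
h(w^\circ)\ge h^*+6\eta\sqrt d\,b-5\kappa\eta-13\tau\ge h^*+5\eta\sqrt d\,b .
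\]

The point $w^\circ$ need not lie in $\W$, so we take a short step toward it.
Because $|x-1|\le|x^2-1|$ for $x\ge0$,
\[
\|S^\circ\|_F\le9b+\frac{a^2}{2L}=(9+2^{15}\sqrt d)\,b .
\]
Hence $\|w^\circ-w_0\|\le2^{16}\sqrt d$. With $\lambda=2^{-17}/\sqrt d$, the
point $w_\lambda=(1-\lambda)w_0+\lambda w^\circ$ lies in $\W$. By
Lemma~\ref{lem:leak}(i),
\[
h(w_\lambda)\ge h^*-5\kappa\eta+5\lambda\eta\sqrt d\,b-16\tau
\ge h^*+\eta\,(5\cdot2^{-17}b-6\kappa)>h^*,
\]
since $\kappa=2^{-14}b^2$ and $b\le2^{-22}$. This contradicts the definition of
$h^*$.
\end{proof}

\subsection{From Local to Global Equilibrium}\label{sec:global}

Call a profile $\theta$ of Gaussian strategies \emph{$\eta$-stable} if all its
leaks are at most $3\tau$ and
\[
\sum_{i=1}^N\big[W_{i,\eta}(\theta_i',\theta_{-i})-W_{i,\eta}(\theta)\big]
\le\kappa\eta
\]
for all Gaussian strategies $\theta_1',\dots,\theta_N'$ with leaks at most
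$3\tau$. This definition involves no coordinates and no trust region.

\begin{lem}[Stable Profiles Have Small Gap]\label{lem:gap}
If $\theta$ is $\eta$-stable and $36\tau/\kappa\le\eta\le\eta_1$, then all its
leaks are at most $\tau$, and $\Gap(\theta)\le N(2d\eta+\tau)$.
\end{lem}

\begin{proof}
Fix $i$ and $x\in(1-\tau)\X_i$, and let $X\sim\theta_i$. Let player $i$ alone
deviate to the law of $(X+x)/2$. This Gaussian has leak at most $3\tau$, and its
log-determinant is smaller by $d\log2$. Since $\Phi_i(x)=0$, stability and
Lemma~\ref{lem:leak}(i) give
\[
\tfrac12\big[f_i(x,\theta_{-i})-f_i(\theta)+\E\,\Phi_i(X)\big]
-3\tau-\eta d\log2\le\kappa\eta .
\]
The bracket is therefore at most $2d\eta$. In particular
$\E\,\Phi_i(X)\le1+2d\eta\le1/\tau$, by \eqref{eq:eta1}. As
$\Phi_i\ge\tau^{-2}$ outside $\X_i$, the leak is at most $\tau$. Finally, for
any $x'\in\X_i$, concavity gives
$f_i(x',\theta_{-i})\le f_i((1-\tau)x',\theta_{-i})+\tau$. So player $i$
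contributes at most $2d\eta+\tau$ to the gap.
\end{proof}

\begin{lem}[Anchors Are Stable]\label{lem:stable}
On the event $\mathfrak E$, the anchor profile $\theta^k$ is $\eta_k$-stable for
every epoch $k$ that is started.
\end{lem}

\begin{proof}
We use induction on $k$. The strategy $\theta_i^1$ maximizes
$\beta_{i,\eta_1}$. Comparing $X\sim\theta_i^1$ with $X/2$ shows that
$\E\,\Phi_i(X)\le2d\eta_1\le1/\tau$, so its leak is at most $\tau$. Any deviation
gains at most $1$ in payoff and nothing in bonus. As $\kappa\eta_1=N$, the
profile $\theta^1$ is $\eta_1$-stable.

Suppose that $\theta^k$ is $\eta_k$-stable and epoch $k$ is completed. Put
$\eta=\eta_{k+1}$. By \eqref{eq:small} and Lemma~\ref{lem:gap}, the anchors have
leak at most $\tau$. Thus Lemmas~\ref{lem:split}, \ref{lem:cce}
and~\ref{lem:local} all apply.

\emph{The average stays near the center.} For $w\in\W^N$, stability and
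\eqref{eq:logdet} give
\begin{equation}\label{eq:old}
\Psi_\eta(0,w)\le\kappa\eta_k+\alpha\eta_k\cdot2N\sqrt d\,b
=2\kappa\eta_k\le3\kappa\eta .
\end{equation}
Let $v=\bar w/2$. By Lemma~\ref{lem:leak}(ii),
\[
0=\Psi_\eta(v,v)\le\tfrac12\Psi_\eta(0,v)+\tfrac12\Psi_\eta(\bar w,v)+18N^2\tau .
\]
Lemma~\ref{lem:cce} and \eqref{eq:small} then imply
$\Psi_\eta(0,v)\ge-2\kappa\eta$. Let $h_i(\cdot)=W_{i,\eta}(\cdot,0_{-i})$.
Combining the last bound with \eqref{eq:old}, we obtain
\[
\sum_i\big[\max_{\W}h_i-h_i(0)\big]\le3\kappa\eta,\qquad
\sum_i\big[\max_{\W}h_i-h_i(v_i)\big]\le5\kappa\eta .
\]
All summands are nonnegative. Lemma~\ref{lem:local}, applied to the points $0$
and $v_i$, gives $\|v_i\|<1/4$. Hence $\|\bar w_i\|<1/2$ for every $i$.

\emph{Distant deviations do not gain.} Fix $i$ and now let
$h(\cdot)=W_{i,\eta}(\cdot,\bar w_{-i})$. By Lemma~\ref{lem:cce},
$h(\bar w_i)\ge\max_{\W}h-\kappa\eta$. Consider any Gaussian strategy
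$w\notin\W$ with leak at most $3\tau$. Let $w'$ be the point on the segment from
$\bar w_i$ to $w$ at distance $1/4$ from $\bar w_i$. Then $w'\in\W$, and
Lemma~\ref{lem:local} forces
\[
h(w')<\max_{\W}h-5\kappa\eta\le h(\bar w_i)-4\kappa\eta .
\]
By Lemma~\ref{lem:leak}(i), there is a concave function $\tilde h$ on this
segment with $\tilde h\le h\le\tilde h+6\tau$. The last display gives
$\tilde h(w')<\tilde h(\bar w_i)$, so concavity gives
$\tilde h(w)\le\tilde h(w')$. Therefore
$h(w)\le h(w')+6\tau<h(\bar w_i)$.

Among deviations with leak at most $3\tau$, only those in $\W$ can thus gain
against $\bar w$. Their total gain is at most $\kappa\eta$ by
Lemma~\ref{lem:cce}. The profile $\bar w$ is $\theta^{k+1}$, and its leaks are
at most $3\tau$ by Lemma~\ref{lem:split}. Hence it is $\eta_{k+1}$-stable.
\end{proof}

\subsection{Establishing the Gap Bound}\label{sec:final}

Work on $\mathfrak E$, and let round $t$ belong to epoch $k$. By
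Lemma~\ref{lem:split}, each $\mu_i^t$ is within $\tau/2$ in total variation of
the image of $\theta_i^k$ under $\Pi_i$. So each of the $2N$ payoff terms in the
gap differs from its value at $\theta^k$ by at most $N\tau/2$. We have
$\kappa\eta_k\ge36\tau$, trivially for $k=1$ and by \eqref{eq:small} for $k>1$.
Lemmas~\ref{lem:gap} and~\ref{lem:stable} now give
\[
\Gap(\mu^t)\le2Nd\,\eta_k+2N^2\tau .
\]
Since $\kappa\eta_j\le N$, the ceiling in the definition of $n_j$ at most
doubles it. Summing a geometric series,
\[
t\le\sum_{j\le k}n_j\le\frac{2(36N)^2dL}{\alpha\,\kappa^2\eta_{k+1}^2}.
\]
Consequently
\[
\eta_k\le2\eta_{k+1}\lesssim\frac{N\sqrt{dL}}{\kappa\sqrt{\alpha t}}
\lesssim\frac{N^{3/2}d^2L^{11/2}}{\sqrt t}.
\]
As $L\lesssim\iota$ and $N^2\tau\le1/\sqrt T$, this proves the bound for each
round. Summing over $t$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

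Convexity alone is enough for self-play with cumulative duality gap
$\mathrm{poly}(d)\sqrt T$ under noisy bandit feedback, and the corresponding
rate holds in every round. The argument uses two consequences of the fact that
the gap depends only on marginals. A CCE of a game with bonuses can stand in for
a Nash equilibrium, and the joint distribution is free to carry experiments that
the marginals do not show.

Several questions remain. The best dependence on the dimension lies between $d$
and $d^3$. Our parameters depend logarithmically on a known horizon, and it would
be useful to remove this without losing the per-round guarantee. We also assume
that all players follow the algorithm. Protection against a deviating player,
and an extension to Markov games with convex action sets, are left open.

\appendix

\section{Technical Lemmas}\label{app:tech}

\subsection{Concavity up to Leaks}

The extended payoffs satisfy Assumption~\ref{assu:social} only on $\X$. The
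first lemma bounds the resulting error.

\begin{lem}[Approximate Jensen Inequalities]\label{lem:leak}
\begin{enumerate}[label=(\roman*)]
\item Fix a player $i$ and strategies $\mu_{-i}$. Let $Y_1,\dots,Y_r$ be
integrable random vectors on one probability space, with leaks summing to at
most $\epsilon$. For $\lambda$ in the simplex, put
$Y_\lambda=\sum_j\lambda_jY_j$ and $F(\lambda)=\E f_i(Y_\lambda,\mu_{-i})$. Then
$\tilde F\le F\le\tilde F+\epsilon$ for some concave $\tilde F$. In particular,
$F(\lambda)\ge\sum_j\lambda_jF(e_j)-\epsilon$. The same holds after adding any
concave function of $\lambda$ to $F$, such as $-\E\,\Phi_i(Y_\lambda)$, or the
bonus along a segment in local coordinates.
\item Let $w^1,\dots,w^r,w\in\W^N$ have all leaks at most $3\tau$. Then
\[
\Psi_\eta\Big(\frac1r\sum_jw^j,\ w\Big)\le
\frac1r\sum_j\Psi_\eta(w^j,w)+6N^2(r+1)\tau .
\]
\end{enumerate}
\end{lem}

\begin{proof}
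For (i), let $D$ be the event that every $Y_j$ lies in $\X_i$. Take
$\tilde F(\lambda)=\E[\one_Df_i(Y_\lambda,\mu_{-i})]$. This function is concave,
and $0\le F-\tilde F\le\PP(D^c)\le\epsilon$.

For (ii), the bonus terms of $\Psi_\eta$ are convex in its first argument. The
remaining terms are the expectation of
\[
\psi(x,x')=\sum_if_i(x_i',x_{-i})-\sum_if_i(x).
\]
This function takes values in $[-N,N]$. By Assumption~\ref{assu:social}, it is
convex in $x\in\X$ for each $x'\in\X$. Generate all of player $i$'s actions from
a single Gaussian vector $Z_i$, so that they are affine in the local
coordinates. Jensen's inequality for $\psi$ then holds pointwise unless one of
the $N(r+1)$ actions is infeasible. That event has probability at most
$3N(r+1)\tau$, and on it the inequality fails by at most $2N$.
\end{proof}

\subsection{The Gradient Estimate}

\begin{lem}[Score Estimate]\label{lem:score}
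In Algorithm~\ref{alg:main}, $|\ell_i^s[\Delta]|\le\sqrt d\,\|\Delta\|$ for all
$\Delta$. Suppose that every strategy of player $i$ in $\W$ has leak at most
$3\tau$. Then the conditional mean $\bar\ell_i^s$ satisfies
\[
f_i(v,w_{-i}^s)-f_i(w^s)\le\bar\ell_i^s[v-w_i^s]+14\sqrt\tau
\qquad\text{for all }v\in\W .
\]
\end{lem}

\begin{proof}
On $\W$, the matrix $M^{-1}=(I+S)^{-1}$ has operator norm at most $2$. If
$\ell_i^s\ne0$, then $|Z|^2\le2dL$, and so
\[
|\ell_i^s[\Delta]|\le4\big(a\sqrt{2dL}+2bdL+b\sqrt d\big)\|\Delta\|
\le\sqrt d\,\|\Delta\| .
\]

For the second claim, put $\Delta=v-w_i^s$ and
$F(\lambda)=f_i(w_i^s+\lambda\Delta,w_{-i}^s)$ for $\lambda\in[0,1]$. This is
the integral of a fixed $[0,1]$-valued function against
$\varphi_{w_i^s+\lambda\Delta}$, so we may differentiate under the integral. At
any point $(u,S)$ of the segment, put $e=M^{-1}\Delta_u$, $E=M^{-1}\Delta_S$ and
$\rho^2=|e|^2+\|E\|_F^2$. Then $\rho^2\le4a^2\|\Delta\|^2\le1/(4L)$. At the point
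$u+MZ$, the first two derivatives of the log-density with respect to $\lambda$
are
\[
D_1=\langle Z,e+EZ\rangle-\tr E,\qquad
D_2=-|e+EZ|^2-2\langle E^\top Z,e+EZ\rangle+\tr(E^2).
\]
They satisfy $\E D_1^2\le2\rho^2$ and $\E|D_2|\le4\rho^2$. Hence
$|F''|\le\E|D_1^2+D_2|\le6\rho^2\le1$ on $[0,1]$.

By Lemma~\ref{lem:leak}(i), $\tilde F\le F\le\tilde F+6\tau$ for a concave
$\tilde F$. Taking $\lambda=\sqrt\tau$, we get
\[
F(1)-F(0)\le\frac{F(\lambda)-F(0)+6\tau}\lambda+6\tau\le F'(0)+13\sqrt\tau .
\]
On heads, which has probability $1/2$, all players sample independently from
their iterates. Without the indicator in its definition, $\ell_i^s[\Delta]$
would therefore have conditional mean $F'(0)$. The indicator vanishes with
probability at most $2de^{-L}\le\tau$. By the Cauchy--Schwarz inequality, it
changes the mean by at most $(\tau\,\E D_1^2)^{1/2}\le\sqrt\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:independent}}\label{app:independent}

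Condition on the past. We have $\E[R_i\mid x_1,x_2]=f_i(x_1,x_2)$. By the tower
rule, the mean of \eqref{eq:rb} is
\[
4\,\E\big[c_1c_2\,f_i(x_1,x_2)\,\one\{\|Z_i\|_\infty\le\sqrt{2L}\}\,
\score(w_i^s,Z_i)\big].
\]
The event $c_1=c_2=1$ has probability $1/4$, and on it both players sample
independently from their iterates. So this mean is the functional
$\bar\ell_i^s$ of Lemma~\ref{lem:score}. A conditional expectation preserves an
almost sure norm bound, so the estimate \eqref{eq:rb} has dual norm at most
$2\sqrt d$.

With epoch length $n=4n_k$, the step size equals $(2\sqrt{dn})^{-1}$. The right
sides of \eqref{eq:ogd} and \eqref{eq:mart}, as functions of $n$, then double.
Their sum divided by $n$ is at most $18\sqrt{dL/n}=9\sqrt{dL/n_k}$, as before.
A completed epoch still has $n\le T$, so \eqref{eq:small} and
Lemma~\ref{lem:cce} remain valid.

The marginal of each action is the same mixture as in Lemma~\ref{lem:split}.
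Lemmas~\ref{lem:local}, \ref{lem:gap} and~\ref{lem:stable} make no other use of
the sampling scheme. In Section~\ref{sec:final}, the elapsed time grows by a
factor $4$, so the bound grows by a factor $2$. \qed

\section{Exploitability of Realized Actions}\label{app:pure}

We prove Proposition~\ref{prop:pure}. Let $\delta=T^{-1/3}/2$. For
$\omega\in\{-\delta,\delta\}$, consider the payoff
\[
f_\omega(x,y)=\tfrac12+\tfrac14(x-\omega)y\in[\tfrac18,\tfrac78],
\qquad x,y\in[-1,1],
\]
with Bernoulli rewards. The gap of a pure pair is
\[
\Gap(x,y)=\tfrac14\big(|x-\omega|+|y|+\omega y\big)
\ge\tfrac14|x-\omega|+\tfrac18|y| .
\]
Suppose that an algorithm has expected cumulative gap below $G:=T^{2/3}/16$ in
both games. Then $\E\sum_t|y^t|\le8G$ in each.

The Kullback--Leibler divergence between the two reward distributions at $(x,y)$
is at most $\frac{64}7(\delta y/2)^2\le3\delta^2|y|$. By the chain rule, the
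divergence between the two laws of the whole interaction is at most
$24\delta^2G=3/8$. By Pinsker's inequality, their total variation distance is
less than $1/2$. Since $|x-\delta|+|x+\delta|\ge2\delta$ for every $x$, it
follows that in every round
\[
\E_{\delta}|x^t-\delta|+\E_{-\delta}|x^t+\delta|\ge\delta .
\]
The two expected cumulative gaps thus sum to at least $\delta T/4=2G$, a
contradiction. \qed

\end{document}
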